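# Soft Margin Boosting for All Capping Parameters at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting algorithms such as ERLPBoost and MLPBoost solve the soft margin optimization problem in $O(\epsilon^{-2}\ln(m/\nu))$ calls to a weak learner, where $m$ is the sample size and $\nu\in[1,m]$ is the capping parameter. A good value of $\nu$ is not known in advance, and running these algorithms on a sufficiently fine grid takes $\tilde O(\epsilon^{-3})$ calls.

We determine the cost of solving the problem for all $\nu\ge\nu_0$ simultaneously. For large samples it is $\Theta(\epsilon^{-5/2}\ln^{3/2}(m/\nu_0))$ calls. The upper bound comes from a deterministic scheme in which one call drives two Frank-Wolfe iterations. It works for any weak learner, whose guarantee may depend on $\nu$ in an unknown way. The lower bound holds even for a max-edge weak learner and, if $\nu_0$ is large, even when we only ask which $\nu$ is best. Methods that follow the path by decreasing $\nu$ need $\Omega(\epsilon^{-3})$ calls, whatever warm start they use. With $p$ capping parameters the optimal cost is $\tilde\Theta(\epsilon^{-\max\{2+p/2,\;p\}})$, against $\epsilon^{-2-p}$ for grid search.

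## 1 Introduction

A voting classifier generalizes well when most training examples have a large margin (Schapire et al., 1998). Soft margin optimization expresses this goal as a linear program (LP). Its parameter $\nu$ is roughly the number of examples allowed to miss the margin. LPBoost (Demiriz et al., 2002), ERLPBoost (Warmuth et al., 2008) and C-ERLPBoost (Shalev-Shwartz and Singer, 2010) solve this LP through a weak learner. Mitsuboshi, Hatano and Takimoto (2022) identified all three as Frank-Wolfe (FW) algorithms and derived a fourth, MLPBoost. All but LPBoost are known to stop after $O(\epsilon^{-2}\ln(m/\nu))$ calls.

These bounds concern a single $\nu$, but users solve the problem for many. Mitsuboshi et al., for instance, rerun each booster on a grid and choose $\nu$ by cross-validation. The cost that matters is therefore the cost of the whole regularization path. For support vector machines, the path is often about as cheap as one solution (Hastie et al., 2004). We ask whether this can be guaranteed for boosting.

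The boosting protocol makes this question different from other path problems. In the protocol used by Mitsuboshi et al., the weak learner need not maximize the edge. It only reaches some unknown guarantee, as a greedy tree learner does. This guarantee has no convexity in the parameter, so solutions at two values of $\nu$ say little about what is required between them.

We make two contributions. The first is a scheme that overcomes this difficulty and beats grid search by a polynomial factor. It runs FW iterations only at the two ends of an interval of parameters, and it serves every parameter inside by mixing the two distributions. Each answer either certifies the parameter being served or makes progress for the pair. A randomized variant handles any convex family with $p$ hyperparameters, and solves $N$ settings in $\tilde O(N+\epsilon^{-2-p/2})$ calls.

The second contribution is a set of matching lower bounds. The path is polynomially more expensive than one solution, and so is the choice of the best $\nu$. Moreover, the usual strategy of starting at $\nu=m$ and decreasing $\nu$ cannot reach the optimal rate. Table 1 summarizes the results.

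**Table 1.** Number of weak-learner calls for large $m$, ignoring logarithmic factors. The middle columns show what follows from earlier work. Every entry in the last column is tight.

| Task | Lower bound | Upper bound | This paper |
|---|---|---|---|
| All $\nu$, any weak learner | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-5/2}$ |
| All $\nu$, max-edge learner | $\epsilon^{-2}$ | $\epsilon^{-5/2}$ | $\epsilon^{-5/2}$ |
| All $\nu$, in decreasing order | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| $p$ capping parameters | $\epsilon^{-2}$ | $\epsilon^{-2-p}$ | $\epsilon^{-\max\{2+p/2,\,p\}}$ |

## 2 Basic definitions

Let $((x_i,y_i))_{i=1}^m$ be a sample with labels $\pm1$. Hypotheses take values in $[-1,1]$. We identify a hypothesis with its margin vector $h=(y_ih(x_i))_{i=1}^m$.

It is convenient to replace $\nu$ by $\lambda=m/\nu$. The capped simplex and the soft margin of a vector $z$ are
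$$
\mathcal D_\lambda=\{d\in[0,\lambda/m]^m:\|d\|_1=1\},\qquad \rho_\lambda(z)=\min_{d\in\mathcal D_\lambda}d^\top z .
$$
The range $\nu\in[\nu_0,m]$ becomes $\lambda\in[1,\Lambda]$ with $\Lambda=m/\nu_0$. We write $L=\ln\Lambda$, and assume $\Lambda\ge10$ and $\epsilon\le1/2$. A tilde hides logarithmic factors.

For $s\ge0$ we have the following stability property:
$$
\lambda\le e^s\lambda' \;\Longrightarrow\; \text{every } d\in\mathcal D_\lambda \text{ is within } \ell_1\text{-distance } 2s \text{ of } \mathcal D_{\lambda'}. \tag{1}
$$
Indeed, $e^{-s}d$ obeys the caps of $\mathcal D_{\lambda'}$. The missing mass $1-e^{-s}\le s$ can be added back because these caps sum to at least one.

**Definition 1 (curve of a pool).** A *pool* $\mathcal S$ is a nonempty finite subset of $[-1,1]^m$. Its *curve* is
$$
E(\lambda)=\max_{z\in\mathrm{CH}(\mathcal S)}\rho_\lambda(z)=\min_{d\in\mathcal D_\lambda}\max_{h\in\mathcal S}d^\top h ,
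$$
where CH denotes the convex hull.

The two expressions agree by the minimax theorem. Computing $E(\lambda)$ is the LP that LPBoost solves in one iteration. The next lemma is proved in the appendix.

**Lemma 1.** Every curve is convex and nonincreasing, with values in $[-1,1]$, and $\int_{(1,\Lambda)}\lambda\,\mathrm dE'(\lambda)\le4$. The right derivative of $s\mapsto E(e^s)$ lies in $[-2,0]$ and has total variation at most $6$ on $(0,L)$.

### 2.1 Boosting

In each call, the booster sends a distribution $d\in\mathcal D_\Lambda$ and receives a hypothesis $h$. The number $d^\top h$ is the *edge*. A function $g:[1,\Lambda]\to[-1,1]$ is a *guarantee* if the edge is at least $g(\lambda)$ whenever $d\in\mathcal D_\lambda$. The booster does not know $g$, and the weak learner may be adaptive.

**Definition 2 (path problem).** For every $\lambda\in[1,\Lambda]$, output a convex combination $z_\lambda$ of the received hypotheses such that
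$$
\rho_\lambda(z_\lambda)\ge g(\lambda)-\epsilon. \tag{2}
$$

For one $\lambda$, this is the goal considered by Mitsuboshi et al. A *max-edge* learner for a class $\mathcal H$ always returns a hypothesis of largest edge. It has the guarantee $\mathrm{OPT}(\lambda)=\max_{z\in\mathrm{CH}(\mathcal H)}\rho_\lambda(z)$, so (2) then means $\epsilon$-optimality.

### 2.2 The Frank-Wolfe step

Let $\Delta(d)=\sum_id_i\ln(md_i)$, which lies in $[0,L]$ on $\mathcal D_\Lambda$. For $\eta>0$, define the smoothed soft margin
$$
\tilde\rho_\lambda(z)=\min_{d\in\mathcal D_\lambda}\Big[d^\top z+\tfrac1\eta\Delta(d)\Big].
$$
It is concave and $\eta$-smooth with respect to the $\ell_\infty$-norm. Its gradient is the minimizer, which can be computed by sorting (Shalev-Shwartz and Singer, 2010).

We use the FW step in unnormalized form. Starting from $z=0$, take $d_t=\nabla\tilde\rho_\lambda(z)$, receive a hypothesis $h_t$ and a weight $\alpha_t\in[0,1]$, and set $z\gets z+\alpha_th_t$. By smoothness, $\tilde\rho_\lambda(z)$ grows by at least $\alpha_td_t^\top h_t-\eta\alpha_t/2$. Since $\rho_\lambda\le\tilde\rho_\lambda\le\rho_\lambda+L/\eta$, the final $z$ satisfies
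$$
\sum_t\alpha_t\,d_t^\top h_t\;\le\;\rho_\lambda(z)+\frac L\eta+\frac\eta2\sum_t\alpha_t. \tag{3}
$$
This inequality does not require $h_t$ to be the answer to $d_t$. It also holds when $\mathcal D_\lambda$ is replaced by any nonempty closed convex subset of $\mathcal D_\Lambda$.

## 3 Related work

For one parameter value, the $\epsilon^{-2}$ rate is optimal. Klein and Young (2015) proved this by bounding the support of near-optimal strategies, and Grønlund et al. (2019) found the exact trade-off for the hard margin. Our lower bounds place many instances of this kind on a single sample, in such a way that none helps with another.

Exact paths can be traced by parametric programming (Zhu et al., 2003; Hastie et al., 2004), but they can have exponentially many pieces (Gärtner et al., 2012; Mairal and Yu, 2012). Approximate paths are much shorter. When the optimal value is convex or concave in the parameter, $\Theta(\epsilon^{-1/2})$ solutions are enough and sometimes necessary (Rote, 1992; Giesen et al., 2012; see also Mairal and Yu, 2012; Ndiaye et al., 2019). Combined with ERLPBoost, this gives $\tilde O(\epsilon^{-5/2})$ calls for a max-edge learner.

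These results leave two questions open. First, they count solutions, so they do not exclude that warm starts make most solutions nearly free. Freund et al. (2017) use such warm starts to track the Lasso path by boosting, with a guarantee on the average error. Second, they rely on duality certificates, which a general weak learner does not provide. Methods for inexact oracles instead solve the problem on a full grid (Helfrich et al., 2022).

We borrow three further ideas. The use of the smallest observed edge as a stopping certificate comes from ERLPBoost and MLPBoost. Halving the unresolved points with a random sample follows Kane et al. (2017). Small offsets that force an oracle to reveal vectors in order go back to Nemirovski (1994).

## 4 Main results

We first show how one call can serve two boosters. We then build the scheme for one parameter, and finally treat several parameters.

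### 4.1 One call for two boosters

Let $a\le\lambda\le b$, and write $\lambda=\alpha a+(1-\alpha)b$. If $d_a\in\mathcal D_a$ and $d_b\in\mathcal D_b$, then $\alpha d_a+(1-\alpha)d_b\in\mathcal D_\lambda$. Thus one pair of distributions gives a legal query for every parameter in $[a,b]$.

A *pair rule* maintains such a pair. Its $t$-th update receives $\alpha_t\in[0,1]$ and a hypothesis $h_t$. Let $\gamma_t=(\alpha_td_a+(1-\alpha_t)d_b)^\top h_t$ be the edge just before this update. The rule has *budget* $K(\delta)$ if, after any $K(\delta)$ updates, the curve $E$ of every pool containing these hypotheses satisfies
$$
\alpha_tE(a)+(1-\alpha_t)E(b)\ge\gamma_t-\delta/8\quad\text{for some }t. \tag{4}
$$

The *FW pair rule* runs the step of Section 2.2 at $a$ with weights $\alpha_t$, and at $b$ with weights $1-\alpha_t$. Both use $\eta=\delta/8$.

**Lemma 2.** The FW pair rule has budget $K=\lceil256L/\delta^2\rceil$.

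*Proof.* The two final vectors satisfy $\rho_a(z_a)\le E(a)\sum_t\alpha_t$ and $\rho_b(z_b)\le E(b)\sum_t(1-\alpha_t)$. Adding the two instances of (3) gives
$$
\sum_t\gamma_t\le\sum_t\big[\alpha_tE(a)+(1-\alpha_t)E(b)\big]+\frac{16L}\delta+\frac{K\delta}{16}.
$$
The last two terms sum to at most $K\delta/8$, which implies (4). ∎

Inequality (4) lifts the curve only at an endpoint. The lift may fail to reach the interior of the interval. The next lemma shows that this can happen in few short intervals.

Let $E_0$ and $E$ be two curves. Call $[a,b]$ *bent* if the chord of $E_0$ over $[a,b]$ exceeds $E_0$ by more than $\delta/8$ somewhere. Call it *crossed* if $E-E_0$ takes both a value $\le\delta/4$ and a value $\ge\delta/2$ on it.

**Lemma 3.** Among disjoint intervals $[a,b]\subseteq[1,\Lambda]$ with $\ln(b/a)\le w$, at most $120w/\delta$ are bent or crossed.

*Proof.* The chord of $E_0$ exceeds $E_0$ by at most $\frac14(b-a)(E_0'(b-)-E_0'(a+))$. If $w\le1$, then $b-a\le2wa$, so this excess is at most $\frac w2\int_{(a,b)}\lambda\,\mathrm dE_0'$. If $w>1$, we bound the excess by $E_0(a)-E_0(b)$. In both cases the excesses sum to at most $2w$, by Lemma 1. Hence at most $16w/\delta$ intervals are bent.

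Now let $D(s)=E(e^s)-E_0(e^s)$. Then $|D'|\le2$, and $D'$ has total variation at most $12$. Suppose that $n\ge1$ intervals are crossed. Each contains a point where $|D'|\ge\delta/(4w)$, so in particular $1\le8w/\delta$.

The function $D$ is not monotone on the convex hull of two crossed intervals. Therefore $D'$ takes both signs there, and varies by at least $\delta/(4w)$. Pairing consecutive crossed intervals gives $\lfloor n/2\rfloor\le48w/\delta$. Hence $n\le96w/\delta+1\le104w/\delta$. ∎

### 4.2 A generic scheme for the whole path

Let $N$ be the smallest power of two with $N\ge4L/\epsilon$. We use the grid $\{e^{iL/N}:0\le i<N\}$. At *depth* $r$, the grid is divided into $2^r$ *cells*, each consisting of $N2^{-r}$ consecutive points.

Algorithm 1 stores two numbers for each grid point. The first is the last computed value $E(\lambda)$ of the curve of its pool. The second is the smallest edge $U(\lambda)$ observed while serving $\lambda$. In the phase with accuracy $\delta$, a grid point is *open* if
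$$
U(\lambda)>E(\lambda)+\tfrac34\delta .
$$

> **Algorithm 1: Boosting for all capping parameters**
>
> **Input:** $\epsilon$, $\Lambda$, and a pair rule with budget $K(\cdot)$.
>
> 1. Send the uniform distribution and put the answer in the pool. Compute $E$ on the grid. Set $U\equiv1$ and $\delta=2$.
> 2. While $\delta>\epsilon/2$, run the following phase and then set $\delta\gets\frac34\delta$.
>    - For $r=0,1,\dots,\log_2N$: run Algorithm 2 on every cell of depth $r$ that contains an open point, and then recompute $E$ on the grid.
>
> **Output:** for each $\lambda$, the LP solution at the largest grid point not exceeding $\lambda$.

> **Algorithm 2: Serving a cell with endpoints $a\le b$**
>
> Start the pair rule afresh. Repeat until it has made $K(\delta)$ updates or the cell has no open point:
>
> 1. Choose an open point $\lambda=\alpha a+(1-\alpha)b$ of the cell, with $\alpha\in[0,1]$.
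> 2. Send $d=\alpha d_a+(1-\alpha)d_b$ and add the answer $h$ to the pool.
> 3. Set $U(\lambda)\gets\min\{U(\lambda),d^\top h\}$.
> 4. If $\lambda$ is still open, update the pair rule with $(\alpha,h)$.

We first check the stopping criterion.

**Lemma 4.** If $U\le E+\epsilon/2$ on the grid, then the output satisfies (2).

*Proof.* Let $\lambda'$ be the grid point used for $\lambda$, and let $z$ be its LP solution. Since $\mathcal D_{\lambda'}\subseteq\mathcal D_\lambda$, we have $g(\lambda)\le U(\lambda')$. Since $\ln(\lambda/\lambda')\le\epsilon/4$, property (1) gives $\rho_\lambda(z)\ge E(\lambda')-\epsilon/2\ge U(\lambda')-\epsilon$. ∎

**Theorem 1.** For every weak learner, Algorithm 1 with the FW pair rule solves the path problem in
$$
O\!\left(\frac1{\epsilon^{5/2}}\ln^{3/2}\frac m{\nu_0}\right)
$$
calls.

*Proof.* We show by induction that $U\le E+\delta$ on the grid at the start of each phase. This is clear for $\delta=2$. Fix a phase, and let $E_0$ be the curve at its start. Since $U$ only decreases and $E$ only increases, a closed point stays closed during the phase.

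Say that a cell of depth $r$ *survives* if it has an open point after the recomputation at depth $r$. Let $E$ be the curve at that moment. We claim that the interval $[a,b]$ of a surviving cell is bent or crossed.

Such a cell had an open point throughout, so its pair rule made all $K(\delta)$ updates. At each update the served point $\lambda_t$ remained open, so $\gamma_t>E_0(\lambda_t)+\frac34\delta$. If the interval is not bent, then the index $t$ in (4) satisfies
$$
\alpha_tE(a)+(1-\alpha_t)E(b)>E_0(\lambda_t)+\tfrac58\delta\ge\alpha_tE_0(a)+(1-\alpha_t)E_0(b)+\tfrac12\delta .
$$
Thus $E-E_0>\delta/2$ at an endpoint. At an open point, on the other hand, $E<U-\frac34\delta\le E_0+\delta/4$. So the interval is crossed, and the claim follows.

A single point is neither bent nor crossed. Hence no point is open after the last depth, which completes the induction. Lemma 4 now gives correctness.

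It remains to count the calls. By Lemma 3, at most $120L2^{-r}/\delta$ cells of depth $r$ survive. Only their children are served at the next depth. The number of cells served in the phase is therefore at most
$$
1+\sum_{r\ge1}\min\Big\{2^r,\ \frac{480L}{\delta}2^{-r}\Big\}=O\big(\sqrt{L/\delta}\big).
$$
Every call either closes a point or leads to an update. So the phase makes at most
$$
N+O\big(\sqrt{L/\delta}\big)\,K(\delta) \tag{5}
$$
calls. There are $O(\ln(1/\epsilon))$ phases, and $\delta$ decreases geometrically. Summing (5) with the budget of Lemma 2 proves the theorem. ∎

Each call costs two sortings, and the whole run solves $\tilde O(1/\epsilon)$ LPs. As in the scheme of Mitsuboshi et al., a secondary algorithm can be included: adding further hypotheses to the pool does not affect the proof.

**A variant for small samples.** When $m\ll\epsilon^{-2}$, the center-of-gravity method is a better pair rule. Start with the body $\mathcal D_a\times\mathcal D_b$, and always use the centroid of the current body. An update keeps the pairs satisfying $\phi_t\le\gamma_t$, where $\phi_t(d_a,d_b)=(\alpha_td_a+(1-\alpha_t)d_b)^\top h_t$.

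**Corollary 1.** The path problem can be solved in $\tilde O\big(\min\{m,\epsilon^{-2}\}\,\epsilon^{-1/2}+\epsilon^{-1}\big)$ calls.

*Proof.* By Theorem 1 and (5), it suffices to show that this rule has budget $K=\lceil5m\ln(16/\delta)\rceil$. Suppose that (4) fails. Then the pair of minimizers defining $E(a)$ and $E(b)$ satisfies $\phi_t<\gamma_t-\delta/8$ for all $t$. Shrink $\mathcal D_a\times\mathcal D_b$ toward this pair by the factor $\delta/16$. The result survives every cut and has relative volume at least $(\delta/16)^{2m}$.

Each $\phi_t$ is nonconstant, and a halfspace bounded by a hyperplane through the centroid contains at most a $1-1/e$ fraction of a convex body (Grünbaum, 1960). So $(1-1/e)^K\ge(\delta/16)^{2m}$, a contradiction. ∎

### 4.3 Several parameters

Let $\Theta\subset\mathbb R^p$ be a compact box. A *convex family* assigns to each $\theta\in\Theta$ a nonempty closed set $\mathcal D_\theta\subseteq\mathcal D_\Lambda$, subject to two conditions:

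- the set $\{(\theta,d):d\in\mathcal D_\theta\}$ is convex;
- every $d\in\mathcal D_\theta$ is within $\ell_1$-distance $B\|\theta-\theta'\|_2$ of $\mathcal D_{\theta'}$.

Soft margins, curves and guarantees are defined as before. Every curve is convex and $B$-Lipschitz. Constants in this subsection depend on $p$, $B$ and $\Theta$.

The main example divides the sample into $p$ types and gives type $q$ the cap $\lambda_q/m$, where $\lambda\in[1,\Lambda]^p$. Class-dependent caps are used for imbalanced data (Leskovec and Shawe-Taylor, 2003). Property (1) holds with coordinatewise comparison, so this is a convex family with $B=2$.

**Theorem 2.** For every convex family, every weak learner and any $N$ points of $\Theta$, a randomized booster achieves (2) at all $N$ points. Its expected number of calls is
$$
O\big(N\ln(1/\epsilon)+L\,\epsilon^{-2-p/2}\ln(2N)\big).
$$

*Proof.* We keep the phases, the numbers $U$ and $E$, and the notion of an open point from Algorithm 1. Fix a phase, and let $E_0$ be its initial curve. The phase now runs *epochs* until no point is open.

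We use a theorem of Bronshtein (1976). The convex functions on a box in $\mathbb R^p$ with a given uniform bound and Lipschitz constant have a sup-norm $\xi$-net of size $\exp(O(\xi^{-p/2}))$. Let $\mathcal N$ be such a net for $\xi=\delta/32$, Lipschitz constant $B$ and bound $2+B\operatorname{diam}\Theta$. Put $M=\lceil2\log_2|\mathcal N|\rceil+1=O(\delta^{-p/2})$.

*An epoch.* Draw $M$ *knots* independently and uniformly from the set $\mathcal O$ of open points. Each knot $v$ starts an FW iteration with $\eta=\delta/8$. Denote its vector by $z_v$, its distribution by $d_v$, and the total weight it has received by $n_v$. The knot is *live* while
$$
\rho_v(z_v)\le n_v\big(E_0(v)+\delta/2\big).
$$
Define
$$
\Psi(\theta)=\min_\alpha\Big[\sum_v\alpha_vE_0(v)+B\Big\|\sum_v\alpha_vv-\theta\Big\|_2\Big],
$$
where $\alpha$ ranges over distributions on the live knots. If no knot is live, set $\Psi\equiv2$. In either case $\Psi$ is convex and $B$-Lipschitz.

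While some open $\theta$ has $\Psi(\theta)\le E_0(\theta)+\delta/16$, do the following.

1. Take the minimizing $\alpha$, and send the point of $\mathcal D_\theta$ nearest to $\sum_v\alpha_vd_v$ in $\ell_1$-norm.
2. Add the answer $h$ to the pool and update $U(\theta)$.
3. If $\theta$ is still open, give $h$ to each live knot $v$ with weight $\alpha_v$.

When no such $\theta$ remains, recompute $E$ and end the epoch.

*Cost of an epoch.* In each update the edge exceeds $E_0(\theta)+\frac34\delta$. The two conditions on the family and the bound on $\Psi(\theta)$ then give
$$
\sum_v\alpha_vd_v^\top h\ge\sum_v\alpha_vE_0(v)+\tfrac{11}{16}\delta .
$$
Each knot was live before its last update, so $\rho_v(z_v)\le n_v(E_0(v)+\delta/2)+2$ at all times. Let $n=\sum_vn_v$ be the number of updates. Summing (3) over the knots gives
$$
\tfrac{11}{16}\delta n\le\tfrac9{16}\delta n+M(8L/\delta+2).
$$
Hence $n=O(ML/\delta^2)$.

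*Progress of an epoch.* For $F,G\in\mathcal N$, let
$$
R_{F,G}=\big\{\theta\in\mathcal O:\ F(\theta)<E_0(\theta)+\tfrac38\delta,\ \ G(\theta)>E_0(\theta)+\tfrac1{32}\delta\big\}.
$$
These sets are fixed before the knots are drawn. With probability at least $1-|\mathcal N|^22^{-M}\ge1/2$, each of them with more than $|\mathcal O|/2$ points contains a knot.

Choose $F$ and $G$ within $\delta/32$ of the final $E$ and $\Psi$. A point that is still open has $E<E_0+\delta/4$ and $\Psi>E_0+\delta/16$, so it lies in $R_{F,G}$. A live knot has $\Psi\le E_0$, and any other knot has $E>E_0+\delta/2$. So $R_{F,G}$ contains no knot.

The epoch therefore halves the open set with probability at least $1/2$, and a phase has $O(\ln(2N))$ epochs in expectation. At most $N$ calls per phase close a point. Summing over the phases proves the bound. ∎

For $p$ capping parameters and fixed $\Lambda$, the proof of Lemma 4 extends a solution on a grid of $O(\epsilon^{-p})$ points to all of $[1,\Lambda]^p$. The total cost is $O(\epsilon^{-\max\{2+p/2,\,p\}}\ln(1/\epsilon))$. For $p\ge4$, this is only logarithmically many calls per grid point.

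## 5 Lower bounds

In this section $\epsilon$ is below a small constant and $m$ is above a large one, both depending only on $p$. The *large-sample regime* means $m\ge\epsilon^{-3}$ and $L\le1/\epsilon$. The bounds apply to randomized boosters that succeed with probability at least $1/2$.

**The hard instances.** We build $k$ groups of $K$ hypotheses. Group $j$ consists of noisy copies of a classifier that is good at one parameter $\lambda_j$, and many copies must be averaged to remove the noise.

Fix $\lambda_1,\dots,\lambda_k\in[\sqrt\Lambda,\Lambda]^p$, values $v_j\in[\frac14,\frac12]$, and $\kappa\in(0,\frac18]$. Each type has $\lfloor m/(2p)\rfloor$ *signal examples*. The remaining examples are *noise examples*, of any type. Let $f_j=v_j+\kappa$ on the noise examples. On the $i$-th signal example of type $q$, let
$$
f_j=v_j+\kappa-\tfrac12\,\mathrm{clip}_{[0,1]}(o_{j,q}-i+1),\qquad o_{j,q}=\frac{2\kappa m}{p\lambda_{j,q}} .
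$$
Group $j$ consists of the hypotheses
$$
h_{j,t}=f_j+\sigma X_{j,t}-\frac{t\epsilon}K\mathbf 1,\qquad t=1,\dots,K,\qquad\sigma=\epsilon\sqrt{K/L}.
$$
The vector $X_{j,t}$ has independent uniform signs on the noise examples and zeros elsewhere.

With *shared noise*, all groups use the same $n=K$ independent vectors. With *separate noise*, all $n=kK$ vectors are independent. We use shared noise unless stated otherwise. If $K\le L/(16\epsilon^2)$, all hypotheses lie in $[-1,1]^m$.

Call group $l$ *useless for* $j$ if
$$
v_l+\kappa-\frac1p\sum_{q=1}^p\min\Big\{\frac16,\ \kappa\frac{\lambda_{j,q}}{\lambda_{l,q}}\Big\}\le v_j-20\epsilon. \tag{6}
$$

**Lemma 5.** There are absolute constants $C_0,c_0>0$ with the following property. Suppose that $C_0L\le K\le L/(16\epsilon^2)$ and $m\ge C_0p\Lambda n$. Then there is an integer $K'\in[c_0K,K]$ such that, with probability at least $0.99$, the following hold for all $j$.

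1. The average of group $j$ has soft margin at least $v_j-4\epsilon$ at $\lambda_j$.
2. Let $z$ be a convex combination of at most $K'$ members of group $j$ and any members of groups useless for $j$. Then $\rho_{\lambda_j}(z)\le v_j-10\epsilon$.

The proof is in the appendix.

We may always build the instance on a smaller range of parameters. In the large-sample regime we replace $L$ by $\min\{L,\frac14\ln m,1/(960\epsilon)\}$, and $\Lambda$ accordingly. This loses only a constant factor in $L$ and keeps $\Lambda\ge10$. We then take $K=\lfloor L/(16\epsilon^2)\rfloor$. Since $\Lambda K\le m^{11/12}\ln m$, Lemma 5 applies.

**The cost of the path.** Theorem 1 is tight up to a constant in the large-sample regime. Corollary 1 is tight up to logarithms in all regimes.

**Theorem 3.** In the large-sample regime, there is a class for which every pool that contains an $\epsilon$-optimal combination for each $\nu\ge\nu_0$ has size
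$$
\Omega\!\left(\frac1{\epsilon^{5/2}}\ln^{3/2}\frac m{\nu_0}\right).
$$
For general $m$, the path problem requires $\Omega(\min\{m,\epsilon^{-2}\}\,\epsilon^{-1/2}+\epsilon^{-1})$ calls.

*Proof.* Take $p=1$, $\kappa=1/(16L)$ and $\tau=\sqrt{60\epsilon/\kappa}\le1$. For $1\le j\le k=\lfloor L/(2\tau)\rfloor$, set
$$
\ln\lambda_j=L/2+j\tau,\qquad v_j=\tfrac12-\kappa\ln\lambda_j .
$$
Let $l\ne j$ and $s=\ln(\lambda_j/\lambda_l)$, so that $\tau\le|s|\le L/2$. Then $v_j$ exceeds the left side of (6) by
$$
\min\big\{\tfrac16-\kappa(s+1),\ \kappa(e^s-1-s)\big\}\ge\min\big\{\tfrac16-\tfrac1{16},\ \kappa\tau^2/3\big\}=20\epsilon .
$$
So every other group is useless for $j$.

By Lemma 5, an $\epsilon$-optimal combination at $\lambda_j$ has soft margin at least $v_j-5\epsilon$, and hence uses more than $K'$ members of group $j$. The pool thus has at least $kK'=\Omega(K\sqrt{L/\epsilon})$ members. This proves the first statement.

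For general $m$, use the same argument with $\Lambda=10$ and $K=\Theta(\min\{m,\epsilon^{-2}\})$. The term $\epsilon^{-1}$ is the case $p=1$ of Theorem 6 below. ∎

**Choosing one parameter.** Theorem 3 bounds the size of the output. The same cost arises when the output is a single number, provided that the booster sees the class only through its calls.

**Theorem 4.** Assume the large-sample regime and $\nu_0\ge\epsilon^{-13}$. There are $\kappa>0$ and a list of values of $\nu$ with the following property. Finding a listed $\nu$ that maximizes $\mathrm{OPT}(m/\nu)-\kappa\ln\nu$ over the list up to $\epsilon$ requires $\Omega(\epsilon^{-5/2}\ln^{3/2}(m/\nu_0))$ calls to a max-edge learner.

*Proof.* Use the parameters of Theorem 3 with separate noise. Lemma 5 applies because $n=O(\epsilon^{-4})$, $\Lambda\le m^{1/4}$ and $m\ge\epsilon^{-13}$.

Let $\mathcal H_0$ contain the first $K'$ members of every group, and let $\mathcal H_j$ contain $\mathcal H_0$ and all of group $j$. Ties are broken in a fixed order. For $\mathcal H_j$, the score $\mathrm{OPT}(\lambda_l)+\kappa\ln\lambda_l$ is at least $\frac12-4\epsilon$ if $l=j$, and at most $\frac12-10\epsilon$ otherwise. So the booster must identify $j$. We draw $j$ uniformly.

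Fix the random bits of a booster that makes $T\le kK'/10$ calls. For any fixed sequence of indices of earlier answers, the next query $d$ depends only on the noise vectors with those indices. Also $\|d\|_2^2\le1/\nu_0$. For every other noise vector $X$, Hoeffding's inequality gives
$$
\Pr\big[\,|\sigma d^\top X|\ge\epsilon/(3K)\,\big]\le2\exp\big(-\nu_0\epsilon^2/(18K^2)\big)\le2\exp(-\epsilon^{-5}/18).
$$
There are at most $n^{T+1}=\exp(O(\epsilon^{-4}\ln(1/\epsilon)))$ choices of a sequence and a vector. So with probability at least $0.99$, none of these deviations occurs.

In that case, among the members of a group not yet returned, a smaller index $t$ always has a larger edge. The runs on $\mathcal H_0$ and $\mathcal H_j$ then coincide, unless the run on $\mathcal H_0$ receives all $K'$ members of group $j$. This happens for at most $k/10$ groups. The success probability is therefore at most $0.02+1/10+1/k<1/2$. ∎

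**The worst case for warm starts.** Call a booster a *continuation method* if, for every $\lambda$, it fixes $z_\lambda$ before sending any distribution outside $\mathcal D_\lambda$. This covers running any of the boosters in Section 1 for decreasing $\nu$ while keeping all earlier work.

**Theorem 5.** In the large-sample regime, every continuation method needs $\Omega(\epsilon^{-3}\ln(m/\nu_0))$ calls for some weak learner.

*Proof.* Take $p=1$, $\kappa=1/10$ and $\tau=400\epsilon$. For $1\le j\le k=\lfloor1/(2\tau)\rfloor$, set $\ln\lambda_j=L/2+j\tau$ and $v_j=\frac12-j\tau/20$.

For $l<j$, put $s=(j-l)\tau\le1/2$. Then $\kappa e^s<1/6$, and $v_j$ exceeds the left side of (6) by $\kappa(e^s-1)-s/20\ge20\epsilon$. So all earlier groups are useless for $j$.

Given $d$, the weak learner takes the least $j$ with $d\in\mathcal D_{\lambda_j}$, or $j=k$ if there is none. It returns the best member of group $j$. Since $v_j$ decreases in $j$, Lemma 5 shows that $g(\lambda_j)=v_j-4\epsilon$ is guaranteed.

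When a continuation method fixes $z_{\lambda_j}$, it has seen only the groups $1,\dots,j$. It must therefore have received more than $K'$ members of group $j$. The total is at least $kK'=\Omega(L/\epsilon^3)$. ∎

**Several capping parameters.** Both terms of the bound in Section 4.3 are necessary.

**Theorem 6.** With $p$ capping parameters in $[1,10]^p$, the path problem requires $\Omega(\epsilon^{-p})$ calls. If $m\ge\epsilon^{-3}$, it also requires $\Omega(\epsilon^{-2-p/2})$ calls, even for a max-edge learner.

*Proof.* For the first bound, let $h$ equal $-1$ on $\beta m=\lfloor m/(20p)\rfloor$ examples of each type, and $+1$ elsewhere. Then $\rho_\lambda(h)=1-2\beta\sum_q\lambda_q$. Define
$$
\mathcal T_\lambda=\{d\in\mathcal D_\lambda:d^\top h<\rho_\lambda(h)+2\epsilon\}.
$$
Every $d\in\mathcal T_\lambda$ puts a mass in $(\beta\lambda_q-\epsilon,\beta\lambda_q]$ on the errors of type $q$. These sets are thus disjoint on a grid of spacing $\epsilon/\beta$, which has $\Omega(\epsilon^{-p})$ points.

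Choose $\lambda$ uniformly from this grid. The weak learner returns the perfect hypothesis $\mathbf 1$ on $\mathcal T_\lambda$, and $h$ elsewhere. It guarantees $g(\lambda)=\rho_\lambda(h)+2\epsilon$, so the booster must query a point of $\mathcal T_\lambda$. Until then it sees only $h$, and each call tests at most one grid point.

For the second bound, take $\Lambda=10$, $\kappa=1/32$ and $\tau=\sqrt{60p\epsilon/\kappa}$. Let $\ln\lambda_j$ range over a grid of spacing $\tau$ in $[L/2,L]^p$, and set $v_j=\frac12-\frac\kappa p\sum_q\ln\lambda_{j,q}$. For $l\ne j$, put $s_q=\ln(\lambda_{j,q}/\lambda_{l,q})$. Then $\kappa e^{s_q}<1/6$, and $v_j$ exceeds the left side of (6) by $\frac\kappa p\sum_q(e^{s_q}-1-s_q)\ge20\epsilon$. As in Theorem 3, the pool needs $kK'=\Omega(\epsilon^{-2-p/2})$ members. ∎

## 6 Conclusion

Not knowing the capping parameter raises the cost of soft margin boosting from $\epsilon^{-2}$ to $\epsilon^{-5/2}$ calls. This rate can be reached with any weak learner by sharing each call between two Frank-Wolfe iterations. It cannot be reached by following the path in decreasing order of $\nu$.

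Our results are worst-case bounds, and we have not tested the scheme on data. The instances of Lemma 5 use real-valued hypotheses, and specific classes such as shallow trees may have cheaper paths. For $p\ge2$, a factor $\ln(1/\epsilon)$ remains between the upper and lower bounds.

## A Technical lemmas and proofs

### A.1 Proof of Lemma 1

The bounds and the monotonicity are immediate. Convexity follows from the min-max form of $E$ and the inclusion $\alpha\mathcal D_a+(1-\alpha)\mathcal D_b\subseteq\mathcal D_{\alpha a+(1-\alpha)b}$.

By (1), the function $s\mapsto E(e^s)$ is $2$-Lipschitz. Its right derivative $\lambda E'(\lambda)$ therefore lies in $[-2,0]$. We have
$$
\mathrm d(\lambda E')=E'\,\mathrm d\lambda+\lambda\,\mathrm dE',\qquad\int|E'|\,\mathrm d\lambda\le2,\qquad\mathrm dE'\ge0 .
$$
Integrating the identity gives $\int\lambda\,\mathrm dE'\le2+2=4$. The same identity then bounds the total variation of $\lambda E'$ by $2+4=6$. ∎

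### A.2 Proof of Lemma 5

*Part 1.* Let $Y$ be the average of the noise vectors of one group, and let $\omega=\sqrt{LK}$. Hoeffding's lemma gives $\mathbb Ee^{\omega|Y_i|}\le2\sqrt\Lambda$ and $\mathbb Ee^{2\omega|Y_i|}\le2\Lambda^2$. By Chebyshev's inequality,
$$
\frac1m\sum_ie^{\omega|Y_i|}\le4\sqrt\Lambda
$$
except with probability $\Lambda/(2m)$. There are at most $n$ distinct vectors $Y$. For large $C_0$, the bound therefore holds for all of them with probability at least $0.995$.

Let $d\in\mathcal D_{\lambda_j}$. Jensen's inequality gives $\omega\sum_id_i|Y_i|\le\ln(4\Lambda^{3/2})\le3L$, so $|\sigma d^\top Y|\le3\epsilon$. Moreover,
$$
d^\top f_j\ge v_j+\kappa-\sum_q\frac{\lambda_{j,q}}m\cdot\frac{o_{j,q}}2=v_j .
$$
The offsets cost at most $\epsilon$. This proves part 1.

*Part 2: the noise.* Put $r=\lceil L/5\rceil$, $b=\lfloor K/(4000^2L)\rfloor$ and $K'=rb$. For suitable constants, $b\ge1$ and $c_0K\le K'\le K$. Call a probability vector $u\in\mathbb R^n$ *concentrated* if some $K'$ coordinates carry at least half of its mass.

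Let $x\in\{\pm1\}^n$ be uniform. By symmetry, $\Pr[u^\top x\le0]\ge1/2$ for every $u$.

If $u$ is concentrated, split those $K'$ coordinates into $r$ blocks of size $b$. A Rademacher sum has fourth moment at most three times its squared variance. So the Paley-Zygmund inequality and symmetry show that each block $I$ satisfies
$$
u_I^\top x_I\le-\tfrac12\|u_I\|_2\le-\frac{\|u_I\|_1}{2\sqrt b}
$$
with probability at least $3/32$. The remaining coordinates contribute a nonpositive amount with probability at least $1/2$. By independence,
$$
\Pr\Big[u^\top x\le-\frac1{4\sqrt b}\Big]\ge\frac12\Big(\frac3{32}\Big)^r\ge2\zeta,\qquad\text{where }\zeta=\frac3{128\sqrt\Lambda}.
$$

The $m'\ge m/2$ noise examples provide independent copies of $x$. For a class of sets of VC dimension $V$, the expected largest difference between empirical and true probabilities is $O(\sqrt{V/m'})$ (Vershynin, 2018, Section 8.3). Halfspaces in $\mathbb R^n$ have $V=n+1$. So for large $C_0$, with probability at least $0.995$, every halfspace has empirical frequency within $\zeta$ of its probability. Assume that this holds.

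*Part 2: the distribution.* Let $z$ be as in the statement. Let $u$ list its total weights on the $n$ noise vectors, and let $Z$ be the corresponding combination of these vectors. We construct $d\in\mathcal D_{\lambda_j}$ in two steps.

First, for each type $q$, put weight $\lambda_{j,q}/m$ on its first $\lfloor m/(2p\lambda_{j,q})\rfloor$ signal examples. This uses a mass between $1/(3p)$ and $1/(2p)$ per type. We have $\sum_{i\le i_0}\mathrm{clip}_{[0,1]}(o-i+1)=\min\{i_0,o\}$. It follows that, for every $l$, the number $d^\top f_l$ is at most the left side of (6). It is thus at most $v_j$ for $l=j$, and at most $v_j-20\epsilon$ for a useless group.

Second, place the remaining mass, which lies in $[\frac12,\frac23]$, on the noise examples. Fill them in increasing order of $Z_i$, up to $\sqrt\Lambda/m$ each. The examples with $Z_i\le0$ can hold a mass of at least $\frac12(\frac12-\zeta)\sqrt\Lambda>\frac23$. So only such examples are used, and $d^\top Z\le0$.

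If useless groups carry at least half of the weight of $z$, we obtain $d^\top z\le v_j-10\epsilon$. Otherwise $u$ is concentrated. Then a mass of at least $\zeta\sqrt\Lambda/2>1/100$ lies on examples with $Z_i\le-1/(4\sqrt b)$. Hence
$$
d^\top z\le v_j-\frac{\sigma}{400\sqrt b}\le v_j-10\epsilon .
$$
This proves part 2. ∎
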